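# An Observation Threshold for Aggregate Randomness in Large Bandit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In Salomon's one-arm bandit game, with private payoffs and public irreversible exits, aggregate play can stay random however large the number $N$ of players is. We ask how far this extends when each exit is noticed by only about $d$ players, with $d\to\infty$. We consider symmetric equilibria, atomless signals with bounded bad news, generic priors, and players who are optimistic or patient enough. An explicit integer $j$ is attached to the game.

Suppose that $j\ge1$ and that an explicit inequality holds, as happens on an open set of priors for every such payoff distribution and every discount factor. Then aggregate randomness vanishes if and only if $d=o(N^{1/j})$. Every $j\ge1$ occurs. Without the inequality, randomness vanishes if $d=o(N^{1/(j+1)})$, and persists if $d=N^\alpha$ with $\alpha>1/j$ and $1/\alpha$ not an integer. Whenever it vanishes, the state is revealed at an explicit date.

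KEYWORDS: one-arm bandit, large games, aggregate randomness, partial observation, social learning.

## Introduction

A large population of experimenters holds enough information to identify the quality of a common risky action. If payoffs are private and only irreversible exits are seen, this information need not come out in a predictable way.

Rosenberg, Solan and Vieille [RSV07] showed that it does when one payoff can be arbitrarily bad news: a positive fraction of the players quits at once, and this fraction discloses the state. Salomon [Sal] treated bounded bad news. He gave inequalities under which the same scenario occurs after a delay, as in the continuum model of Caplin and Leahy [CL94]. When they fail, borderline cases aside, the first wave of exits has bounded expected size, and it is Poisson in symmetric equilibria. Aggregate randomness also appears in the large timing games of Chamley and Gale [CG94] and of Murto and Välimäki [MV11, MV13].

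In all these games, everybody sees every exit. We ask how much observation the phenomenon needs, and let each player notice each exit with probability $d/N$. One might expect a law of large numbers as soon as $d=o(N)$. We prove a lower bound showing that this is false, together with a converse. Under the assumptions of Section 1, which include an inequality $(J_j)$, randomness persists in every symmetric equilibrium as long as $d$ is at least of order $N^{1/j}$. It disappears in every symmetric equilibrium when $d\to\infty$ more slowly. The integer $j$ is the number of periods for which the most pessimistic player, at a critical date, would pay in order to learn the state. It can be arbitrarily large.

The closest work with partial observation concerns networks. Board and Meyer-ter-Vehn [BM24] obtain density thresholds for asymptotic learning when neighbours observe conclusive successes. The picture of private discovery followed by diffusion, with denser observation crowding out discovery, is theirs. Hann-Caruthers, Pan and Tamuz [HPT24] study irreversible adoption with a single private signal. They show that on trees, after the first period, adoption spreads only by contagion. We study a different question, namely whether aggregate play is random given the state. To our knowledge the thresholds $N^{1/j}$ are new. Our proofs borrow the analysis of the most pessimistic player from [Sal], and the chain-binomial description of contagion from epidemic theory [AB00].

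Section 1 gives the model and the results. Section 2 explains the mechanism, and Section 3 contains the proofs.

## 1 Model and results

### 1.1 Model

There are $N$ players. The state $\theta$ is High ($H$) with probability $p_0$, and Low ($L$) otherwise. Given $\theta$, payoffs are i.i.d. across players and dates with density $f_\theta$. Their mean is $\overline\theta>0$ in state $H$ and $\underline\theta<0$ in state $L$. The discount factor is $\delta\in(0,1)$.

Fix $d\in[1,N]$ and put $r=d/N$. At each date $t=0,1,\dots$, an active player has already received $t$ payoffs, and:

1. he either leaves for good, earning zero from then on, or stays;
2. if he stays, he privately receives a new payoff;
3. he then notices each exit of date $t$ with probability $r$, independently of everything else.

A noticed exit is called a *sighting*. Players record the number of sightings at each date, but no names. We write $\tau$ for the exit date of a given player and $K_t$ for the number of exits at date $t$. Throughout, *equilibrium* means symmetric Nash equilibrium, possibly mixed.

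**Assumption A.** *The two payoff laws have the same null sets. The likelihood ratio $f_H/f_L$ of a payoff has an atomless law, and its essential infimum $\mu$ is positive.*

**Remarks**

- Date $t$ is stage $t+1$ of [Sal]. For $d=N$ we recover the game of [Sal], played with anonymous strategies.
- Equivalently, each player watches each other player with probability $r$, and the resulting directed graph is not disclosed.

### 1.2 Critical dates

Let $p_t$ be the probability of $H$ given a player's first $t$ payoffs. We measure his pessimism by the *score*
$$Z_t=\frac{(1-\delta)|\underline\theta|}{\overline\theta}\cdot\frac{1-p_t}{p_t},\qquad x_0=Z_0 .$$
Score $1$ corresponds to the cutoff $p^*$ of [Sal]. On the first $t$ payoffs, $d\mathbf P_L/d\mathbf P_H=Z_t/x_0$.

Each payoff multiplies the score by a factor $W=f_L/f_H\le1/\mu$, with $\mathbf E_HW=1$. So in both states the top of the support of $Z_t$ is $x_t=x_0\mu^{-t}$. If $g$ is concave and $g(0)=0$, then $g(zW)\ge\mu W g(z/\mu)$, whence
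$$\mathbf E_H\,g(zW)\ge\mu\,g(z/\mu).\tag{1}$$

Put $A_k=(1-\delta^k)/(1-\delta)$. A player's expected payoff is $p_0\overline\theta/(1-\delta)$ times one minus his *loss*
$$\mathbf E_H\,\delta^\tau+x_0\,\mathbf E_LA_\tau .$$
Let $V(z)$ be the least loss of an isolated player with initial score $z$, and let $x^\circ=\min\{z:V(z)=1\}$. This is the score of the one-player cutoff $\pi^*$.

**Assumption B.** $x_0\le(x^\circ)^2$.

By Lemma 3.1(a), this holds when $p_0$ is close to $1$. It also holds for any fixed $p_0$ when $\delta$ is close to $1$.

Now define
$$\beta=1-\delta\mu,\qquad t^*=\min\{t:x_t>\beta\},\qquad \xi=x_{t^*},$$
$$j=\max\{k\ge0:\xi A_k<1\},\qquad T=t^*+j .$$
The integer $j$ is finite because $\xi>1-\delta$. Our last assumption excludes countably many priors.

**Assumption C.** $\xi A_{j+1}\ne1$, *so that* $\xi A_{j+1}>1$.

Assumptions A, B and C are in force from now on. We will also refer to the inequality
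$$\xi\big(\mu-\delta(1-\mu)A_h\big)<1-\delta.\tag{$J_h$}$$

### 1.3 Results

We consider sequences of games in which $N\to\infty$ and $d=d_N\to\infty$, all other parameters being fixed.

**Definition 1.** *A sequence of equilibria is* deterministic *if $\operatorname{Var}_\theta(K_t/N)\to0$ for every date $t$ and both states $\theta$.*

This asks less than the Asymptotically Deterministic Equilibria (ADE) of [Sal], since it only concerns fractions of the population. It still forces the state to be revealed, at a date that does not depend on $d$.

**Proposition 1.1.** *Equilibria exist for all $N$ and $d$. Along a deterministic sequence, $\mathbf P_\theta(\tau<T)\to0$ in both states, and*
$$\liminf\mathbf P_L(\tau=T)>0,\qquad \mathbf P_L(\tau>T+1)\to0,\qquad \mathbf P_H(T<\tau<\infty)\to0 .$$

Our main result is the following lower bound.

**Theorem 1.2.** *Let $j\ge1$, and assume one of the following:*

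*(i) $(J_j)$ holds and $\liminf d^j/N>0$;*

*(ii) $d=N^{\alpha+o(1)}$, where $1/j<\alpha<1$ and $1/\alpha$ is not an integer.*

*Then there is $\eta>0$ such that, for $N$ large, every equilibrium satisfies*
$$\max_{t\le T,\ \theta}\operatorname{Var}_\theta(K_t/N)\ge\eta .$$
*Moreover, at the first date at which an exit has positive probability, the number of exits is binomial with a mean that is bounded uniformly in $N$.*

Under $(J_j)$, the condition on $d$ cannot be weakened.

**Theorem 1.3.** *(a) If $d^{j+1}=o(N)$, every sequence of equilibria is deterministic.*

*(b) If $j\ge1$, $(J_j)$ holds and $d^j=o(N)$, every sequence of equilibria is deterministic. In that case nobody leaves before $t^*$ when $N$ is large, and for $t^*\le t\le T$,*
$$\mathbf E_LK_t\asymp N/d^{\,T-t},\qquad K_t/\mathbf E_LK_t\to1\ \text{ in }\mathbf P_L\text{-probability}.$$

**Corollary 1.4.** *Fix any $\delta$ and any payoff distributions satisfying A, and let*
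$$j^*=\left\lceil\frac{\log\big((1-\delta\mu)/(1-\mu)\big)}{\log(1/\delta)}\right\rceil .$$
*For a nonempty open set of priors, a sequence of equilibria with $d\to\infty$ is deterministic if and only if $d=o(N^{1/j^*})$. For each $\delta$, every positive integer is the value of $j^*$ for some payoff distributions.*

When $(J_j)$ fails, we do not settle the range between $N^{1/(j+1)}$ and $N^{1/j}$. Asymmetric equilibria are not covered.

### 1.4 Example

As in [Sal, Figure 1], let each payoff plus one be exponential, with parameter $0.9$ in state $H$ and $1.1$ in state $L$. Take $p_0=\delta=0.9$. Then $\mu=9/11$ and $x_0=1/110\le(1-\delta)^2$, so B holds. We find
$$t^*=17,\qquad \xi\approx0.2755,\qquad j=4,\qquad T=21 .$$
The left side of $(J_4)$ is about $0.070<0.1$. The threshold is therefore $N^{1/4}$.

If $d=N^{1/4}$, two given players watch nobody in common with probability tending to one. Aggregate play is nevertheless random.

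If $d=N^{1/5}$, the waves at dates $17,\dots,21$ in state $L$ have sizes of order $N^{1/5},N^{2/5},\dots,N$. The last one reveals the state, although no private belief can fall below $p^*$ before date $24$.

With full observation there is no ADE here, nor in any game with $j\ge1$. Indeed, let $u>t^*$ be the first date with $x_u\ge1$. The last necessary inequality of [Sal, Theorem 1.2] reads $x_{u-1}+\delta\,\mathbf E_H\min(1,x_{u-1}W)\le1$. By (1), its left side exceeds $\beta+\delta\mu=1$.

## 2 Sketch of the proofs

### 2.1 Incentives fix the dates

A player with score $z$ is willing to pay for $k$ periods in order to learn the state when $zA_k<1$. So the most pessimistic players of date $t^*$ will not wait beyond $T$, and a positive fraction must leave by then. Conversely, if the state were sure to be revealed before $T$, nobody would be the first to leave. In a deterministic sequence, the exits that start the process occur no later than $t^*$, and at least $j$ periods pass before the state is revealed.

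### 2.2 Contagion fixes the sizes

Under B, a single sighting drives a pessimistic player out. While sightings are rare, the number of exits is therefore multiplied by a factor of order $d$ at each date. A cascade that needs $j$ periods to reach size $N$ must start from about $N/d^j$ exits, and it obeys a law of large numbers only if this quantity diverges.

The main difficulty is that the cascade could start earlier, possibly with vanishing probability, and so change the meaning of a sighting. Inequality $(J_h)$ rules this out. Case (ii) of Theorem 1.2 needs a separate estimate.

## 3 Proofs

We pass to subsequences freely. In particular, each numerical sequence below is assumed to converge in $[0,\infty]$, and each bounded sequence of dates is assumed constant. Implicit constants may depend on the date, but not on $N$.

### 3.1 Preliminary results

#### 3.1.1 The constants

**Lemma 3.1.** *(a) $1-\delta\le x^\circ\le\beta$, and $x^\circ$ has a positive lower bound that does not depend on $\delta$.*

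*(b) $x_tA_{T-t}<1$ for all $t\le T$.*

*(c) $(J_{j+1})$ always holds, and $(J_j)$ holds if $\xi\le\beta+(1-\delta)(1-\mu)$.*

*Proof.* (a) The function $V$ is concave and nondecreasing, with $V(z)\le\min(1,z/(1-\delta))$ and $V(1)=1$. So $1-\delta\le x^\circ\le 1$. For $z\in(\mu x^\circ,x^\circ)$, (1) gives
$$1>V(z)=z+\delta\,\mathbf E_HV(zW)\ge z+\delta\mu .$$
Hence $x^\circ\le\beta$.

Next, consider leaving when the score first reaches twice its initial value. In state $H$ the score is a martingale, so this happens with probability at most $1/2$. In state $L$ its logarithm has positive drift, so this takes a finite expected time $D$. Thus $V(z)\le1/2+zD$ and $x^\circ\ge1/(2D)$.

(b) Put $b_t=x_tA_{T-t}$. Then $b_{t^*}<1$, and for $t<T$,
$$1-b_t=(\beta-x_t)+\delta\mu(1-b_{t+1}).$$
Use backward induction for $t<t^*$, where $x_t\le\beta$. Use forward induction for $t\ge t^*$, where $x_t>\beta$.

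(c) By (a) and B we have $t^*\ge1$, so $\mu\xi\le\beta$. As $\xi A_{j+1}>1$, the left side of $(J_{j+1})$ is less than $\beta-\delta(1-\mu)=1-\delta$. As $\delta\xi A_j>1-\xi$, the left side of $(J_j)$ is less than $\xi-(1-\mu)$. This gives the last claim. ∎

We set $\gamma=x_0/x^\circ$. By B, $\gamma\le x^\circ<1$.

#### 3.1.2 Incentives

Let $Q_\theta$ be the law of the sightings of a player who never leaves, when the others follow the equilibrium. A player influences the others only by leaving. He therefore faces a one-person stopping problem in which, given $\theta$, the sightings have law $Q_\theta$ and are independent of his payoffs.

A *rule from date $t$* is a stopping time $\sigma\ge t$ that may use all sightings, but not the first $t$ payoffs. Its loss for score $z$ is
$$\mathcal L_t(z,\sigma)=\mathbf E_H\,\delta^{\sigma-t}+z\,\mathbf E_LA_{\sigma-t}.$$
At date $t$, after a history $o$ of sightings, leaving costs $Q_H(o)$. Staying costs
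$$\inf_{\sigma>t}\big\{\mathbf E_H[\delta^{\sigma-t};o]+Z_t\,\mathbf E_L[A_{\sigma-t};o]\big\}.\tag{2}$$

**Lemma 3.2.** *In equilibrium, almost surely, an active player leaves if $Z_tQ_L(o)>Q_H(o)$ and stays if $Z_tQ_L(o)<x^\circ Q_H(o)$. If $Q_L(o)>0$, he leaves exactly when $Z_t$ exceeds a cutoff depending on $o$. Moreover,*
$$\mathbf P_H(\tau=t)\le\gamma\,\mathbf P_L(\tau=t)\quad\text{for every finite }t.\tag{3}$$

*Proof.* The cost (2) is at least $Z_tQ_L(o)$, and it is strictly increasing in $Z_t$ if $Q_L(o)>0$. The player may also ignore later sightings, and so act as an isolated player with score $Z_tQ_L(o)/Q_H(o)$. This proves the first two sentences. The likelihood ratio of $H$ to $L$ on his information is $x_0Q_H(o)/(Z_tQ_L(o))$. It is at most $\gamma$ when he leaves, which gives (3). ∎

Let $t_1$ be the first date at which an exit has positive probability. Nobody has seen anything when deciding at $t_1$. Hence
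$$x_{t_1}\ge x^\circ\ge\gamma,\qquad\text{and}\qquad \mathcal L_{t_1}(x_{t_1},\sigma)\ge1\ \text{ for every rule }\sigma>t_1.\tag{4}$$

**Lemma 3.3.** *(a) If $\mathbf P_L(\tau\le u)\to0$ and $t\le u$, there are rules $\sigma_N>u$ with $\mathcal L_t(x_t,\sigma_N)\le1+o(1)$.*

*(b) $\liminf\mathbf P_L(\tau\le T)>0$. In particular, $t_1\le T$ for $N$ large.*

*(c) If $h\ge1$, $(J_h)$ holds and $\mathbf P_L(\tau\le t_1+h)\to0$, then $t_1\ge t^*$.*

*Proof.* (a) Condition on the first $t$ payoffs $\omega$. Then $\sigma=\max(\tau,t)$ is a rule from date $t$. Replacing $\tau$ by $\min(\tau,t)$ is not profitable, so $\mathcal L_t(Z_t,\sigma)\le1$ for almost every $\omega$.

For small $\varepsilon>0$, the event $\{Z_t\ge x_t-\varepsilon\}$ has a fixed positive probability. On it, the two laws of $\omega$ have densities bounded with respect to each other. By the hypothesis and (3), we can choose $\omega_N$ in this event, satisfying the preceding inequality, so that $\mathbf P_\theta(\tau\le u\mid\omega_N)\to0$ in both states.

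Replacing $\sigma$ by $\max(\sigma,u+1)$ changes the loss by $o(1)$. Replacing $Z_t$ by $x_t$ changes it by at most $\varepsilon/(1-\delta)$. Now let $\varepsilon\to0$ slowly.

(b) Otherwise (a), with $t=t^*$ and $u=T$, gives $\xi A_{j+1}\le1$.

(c) Suppose $t_1<t^*$, so that $x:=x_{t_1+1}\le\xi$. Take $\sigma$ from (a), with $t=t_1+1$ and $u=t_1+h$. Used from date $t_1$, this rule has loss
$$\begin{aligned}\mathcal L_{t_1}(\mu x,\sigma)&=\mu x+\delta\mathcal L_{t_1+1}(x,\sigma)-\delta(1-\mu)x\,\mathbf E_LA_{\sigma-t_1-1}\\&\le\delta+x\big(\mu-\delta(1-\mu)A_h\big)+o(1).\end{aligned}$$
By $(J_h)$ this is less than $1$ for $N$ large, which contradicts (4). ∎

Call a date $t$ *revealing* if some test based on the sightings of dates $\le t$ identifies the state with both error probabilities tending to zero.

**Lemma 3.4.** *If $t$ is revealing, then $\mathbf P_L(\tau>t+1)\to0$ and $\mathbf P_H(t<\tau<\infty)\to0$.*

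*Proof.* A player may follow his strategy through date $t$, and then leave or stay forever according to the test. This is not profitable, so
$$\mathbf E_H[\delta^{\tau-t-1};\tau>t]+x_0\,\mathbf E_L[A_{\tau-t-1};\tau>t]\to0 .$$
Hence $\mathbf P_H(\tau=t+1)\to0$ and $\mathbf P_L(\tau>t+1)\to0$. Sum (3) over the dates after $t+1$ to conclude. ∎

#### 3.1.3 The cascade of exits

Let $M\in\{N-1,N\}$ players use the equilibrium strategy, with noticing probability $r$. We keep the notation $K_t$ for their exits, and put $S_t=\sum_{u<t}K_u$. The case $M=N$ is actual play. The case $M=N-1$ generates $Q_\theta$: given the counts, the sightings are independent with laws $\operatorname{Bin}(K_u,r)$.

We will use the following criterion:

**(R)** Suppose that $rm\to\infty$ and that, for $M=N-1$, $K_t/m$ converges in probability to different constants in the two states. Then $t$ is revealing.

Indeed, the number of sightings at date $t$, divided by $rm$, has the same limits.

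Let $e_u$ denote the history with one sighting at date $u$ and none earlier. Over a player's own payoffs and randomization, define:

- $a_t^\theta$, the probability that he leaves exactly at $t$ when he has no sightings;
- $c_t^\theta$, the probability that he leaves exactly at $t$ when his sightings are $e_{t-1}$.

Put $\nu_t=N(a_t^H+a_t^L)$. A *base date* is a date $s\le T$ such that $\nu_s>0$ and $\nu_u\to0$ for all $u<s$. For instance, $t_1$ is a base date. With probability tending to one nobody leaves before $s$. A tilde denotes conditioning on this event. For $t\ge s$, put
$$m_t=\nu_t+d\,m_{t-1},\qquad \kappa_t^\theta=Na_t^\theta+d\,c_t^\theta\kappa_{t-1}^\theta,$$
both sequences being zero before $s$. Call $t$ *regular* if $t=s$, or if $t>s$ and $r(m_{t-1}+d^{\,t-1-s})\to0$. If $t$ is regular, so are all dates from $s$ to $t$.

**Lemma 3.5.** *In both states, for both values of $M$, and for $t\ge s$:*

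*(a) $\tilde{\mathbf E}K_t=O(m_t)$ and $\tilde{\mathbf E}K_t^2=O\big(m_t(m_t+d^{\,t-s})\big)$.*

*(b) If $t$ is regular, then $\tilde{\mathbf E}_\theta K_t=\kappa_t^\theta+o(m_t)$ and*
$$\tilde{\mathbf E}_\theta|K_t-\kappa_t^\theta|=O\big(\sqrt{m_td^{\,t-s}}\big)+o(m_t).$$

*(c) If $t>s$ is regular, then $\tilde Q_\theta(e_{t-1})=r\big(\kappa_{t-1}^\theta+o(m_{t-1})\big)$.*

*Proof.* We drop the index $\theta$. Fix counts $k=(k_u)_{u<t}$, and let $\tau^i(k)$ be the exit date of player $i$ when he is fed independent $\operatorname{Bin}(k_u,r)$ sightings. These dates are i.i.d. across players. Couple them with actual play by using the same payoffs and noticing variables. By induction on $u$, the actual counts equal $k$ exactly when $\#\{i:\tau^i(k)=u\}=k_u$ for all $u<t$. So, given the earlier counts, $K_t$ is binomial with mean
$$\Lambda_t=(M-S_t)\,\frac{\mathbf P(\tau^1(k)=t)}{1-\mathbf P(\tau^1(k)<t)}.$$
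Put $y=rS_t$ and $\epsilon_t=\sum_{u<t}a_u\le(m_{t-1}+o(1))/N$. Splitting according to the sightings gives
$$\mathbf P(\tau^1(k)<t)\le\epsilon_t+rS_{t-1},\qquad \mathbf P(\tau^1(k)=t)\le a_t+y,$$
$$0\le\mathbf P(\tau^1(k)=t)-a_t(1-r)^{S_t}-c_t\,rK_{t-1}(1-r)^{S_t-1}\le rS_{t-1}+y^2.\tag{5}$$

(a) If $\epsilon_t>1/4$, then $m_t\ge N/5$ for $N$ large, and the bounds are trivial. Otherwise $\Lambda_t\le4(\nu_t+dS_t)$. This follows from the displayed inequalities when $y\le1/2$, and from $\Lambda_t\le N$ when $y>1/2$. The conditional second moment of $K_t$ is at most $\Lambda_t^2+\Lambda_t$. Both bounds follow by induction, since $d\,m_{t-1}\le m_t$.

(b) Now $\epsilon_t\to0$. Using (5) when $y\le1/2$, and the bound on $\Lambda_t$ otherwise,
$$|\Lambda_t-Na_t-d\,c_tK_{t-1}|=O\big((\nu_t+dS_t)(rS_t+\epsilon_t+1/N)+dS_{t-1}\big).$$
By (a) and regularity,
$$r\tilde{\mathbf E}S_t\to0,\qquad r\tilde{\mathbf E}S_t^2=o(m_{t-1}),\qquad d\,\tilde{\mathbf E}S_{t-1}=O(m_t/d).$$
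So the error has expectation $o(m_t)$. Also $\tilde{\mathbf E}|K_t-\Lambda_t|\le(\tilde{\mathbf E}\Lambda_t)^{1/2}=O(\sqrt{m_t})$. Both claims follow by induction, because $d\sqrt{m_{t-1}d^{\,t-1-s}}\le\sqrt{m_td^{\,t-s}}$.

(c) For $M=N-1$ we have $\tilde Q(e_{t-1})=\tilde{\mathbf E}[rK_{t-1}(1-r)^{S_t-1}]$. This is within $r^2\tilde{\mathbf E}S_t^2=o(rm_{t-1})$ of $r\tilde{\mathbf E}K_{t-1}$. Apply (b). ∎

So far this subsection has not used optimality. Call $t$ *contagious* if it is regular and $\liminf c_u^\theta>0$ for all $s<u\le t$ and both states.

**Lemma 3.6.** *(a) If $t$ is contagious, then $\kappa_t^L\asymp m_t$ and $\kappa_t^H\le(\gamma+o(1))\kappa_t^L$.*

*(b) If $s=t_1$, every regular date is contagious.*

*Proof.* (a) We use induction on $t$. By Lemma 3.5(a), the probability of a sighting before $t$ tends to zero. By Lemma 3.2, leaving at $t$ without a sighting then requires $Z_t\ge x^\circ-o(1)$. Hence $a_t^H\le(\gamma+o(1))a_t^L$.

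If $t>s$, Lemma 3.5(c) and the induction hypothesis give $Q_L(e_{t-1})>0$. So $c_t^\theta=\mathbf P_\theta(Z_t>b)+o(1)$ for some cutoff $b$, the error being at most $\epsilon_t$. The score is stochastically larger in state $L$, so $c_t^H\le(1+o(1))c_t^L$.

The recursion defining $\kappa$ now gives the second claim. It also gives $\kappa_t^H+\kappa_t^L\asymp m_t$, hence the first.

(b) Here $\tilde Q=Q$. Suppose that $t-1$ is contagious and $t$ is regular. By (a) and Lemma 3.5(c),
$$Q_L(e_{t-1})>0,\qquad Q_H(e_{t-1})\le(\gamma+o(1))\,Q_L(e_{t-1}).\tag{6}$$
By (4), we can fix $\gamma'\in(\gamma,x_t)$. By Lemma 3.2, for $N$ large, an active player with history $e_{t-1}$ leaves if $Z_t>\gamma'$. So $c_t^\theta\ge\mathbf P_\theta(Z_t>\gamma')-o(1)$, and this probability is positive. ∎

#### 3.1.4 The first visible wave

Let $v$ be the first date with $rm_v\not\to0$. Lemmas 3.3(b) and 3.5(a) show that $m_T/N\not\to0$, so $v\le T$. The probability of a sighting before $v$ tends to zero.

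**Lemma 3.7.** *Assume that $v$ is contagious.*

*(a) If $d^{\,v-s}=O(m_v)$, then $\liminf\mathbf P_L(\tau\le v+1)>0$.*

*(b) If $d^{\,v-s}=o(m_v)$, the sequence is deterministic. If in addition $rm_v\to\infty$, then $v$ is revealing.*

*Proof.* (a) Fix $\gamma<\gamma_1<\gamma_2<x_{v+1}$. Let $U_0$ be the number of sightings at date $v$, divided by $rm_v$. By Lemma 3.5, under $\tilde Q_\theta$ it has mean $\kappa_v^\theta/m_v+o(1)$ and a bounded second moment.

Put $U=\min(U_0,R)$, with $R$ a large constant. The laws $Q_\theta$ and $\tilde Q_\theta$ differ by $o(1)$ in total variation. So, by Lemma 3.6(a), $\liminf\mathbf E_LU>0$ and $\mathbf E_HU\le\gamma_1\mathbf E_LU$ for $N$ large.

Let $D$ be the set of histories $o$ through date $v$ with $Q_H(o)\le\gamma_2Q_L(o)$. Then $\mathbf E_L[U;D^c]\le\mathbf E_HU/\gamma_2$, and so
$$R\,Q_L(D)\ge(1-\gamma_1/\gamma_2)\,\mathbf E_LU .$$
Finally, Lemma 3.2 gives $\mathbf P_L(\tau\le v+1)\ge Q_L(D)\,\mathbf P_L(Z_{v+1}>\gamma_2)$.

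(b) By Lemma 3.5, $S_v/N\to0$ and $(K_v-\kappa_v^\theta)/m_v\to0$ in probability. As $m_v=O(N)$, the fractions $K_t/N$ with $t\le v$ converge to constants.

Suppose first that $rm_v\to\infty$. Then $v$ is revealing, by (R) and Lemma 3.6(a). Lemma 3.4 determines the limits of all later fractions.

Suppose next that $rm_v$ is bounded. Since $m_v\to\infty$, we have $r\to0$. Also $S_{v+1}/N\to0$, and $rK_v$ converges in probability to a constant $y^\theta$. Given the counts, the sightings fed to a player therefore converge in total variation to a nonrandom law: none before $v$, and Poisson with mean $y^\theta$ at $v$.

By the binomial description above, $K_{v+1}/N$ converges in probability to a constant $q^\theta$, the same for both values of $M$. Part (a) gives $q^L>0$, and (3) gives $q^H\le\gamma q^L$. Since $rN=d\to\infty$, date $v+1$ is revealing by (R). Lemma 3.4 again determines the later fractions. ∎

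### 3.2 Main theorems

#### 3.2.1 Proposition 1.1

Existence is proved in the appendix. For the rest we only assume that the variances vanish at dates $t\le T$.

Let $u$ be the first date with $\mathbf P_L(\tau=u)\not\to0$. By Lemma 3.3(b), $t_1\le u\le T$. The fraction $K_u/N$ converges to constants, which differ between the states by (3).

On the event that player 1 does not leave before $u$, the processes with $N$ and $N-1$ players differ by at most one exit through date $u$. This event has probability tending to one. So $u$ is revealing by (R).

Apply (4) to the rule that stays through $u$ and then follows the test. This gives $x_{t_1}A_{u+1-t_1}\ge1$, so $u=T$ by Lemma 3.1(b). Lemma 3.4 completes the proof. ∎

#### 3.2.2 Determinism in Theorem 1.3

Let $h=j+1$ in case (a), and $h=j$ in case (b). Then $h\ge1$, $(J_h)$ holds and $d^h=o(N)$. Take $s=t_1$. If $v\le t_1+h$, then $rd^{\,v-1-t_1}\le d^h/N\to0$. So $v$ is regular, and contagious by Lemma 3.6(b).

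If $v<t_1+h$, then $rd^{\,v-t_1}\to0$, so $d^{\,v-t_1}=o(m_v)$. The last relation also holds if $v=t_1+h$ and $m_v/N\not\to0$. In both cases Lemma 3.7(b) gives determinism.

In all remaining cases $m_{t_1+h}=o(N)$, and so $\mathbf P_L(\tau\le t_1+h)\to0$. Lemma 3.3(c) then gives $t_1+h\ge t^*+j=T$, which contradicts Lemma 3.3(b). ∎

#### 3.2.3 Theorem 1.2 and the sizes of the waves

**Proposition 3.8.** *Let $j\ge1$, and suppose that $\operatorname{Var}_\theta(K_t/N)\to0$ for $t\le T$ in both states. Assume either that $(J_j)$ holds, or that $d=N^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/\alpha$ not an integer. Then $d^j=o(N)$. Under $(J_j)$, the description in Theorem 1.3(b) holds.*

*Proof.* By Section 3.2.1, a vanishing fraction leaves before $T$, and $T$ is revealing.

**Step 1: the value of waiting until $T$.** Let
$$\psi(z)=\lim_N\sum_o\min\big(Q_H(o),zQ_L(o)\big)\le\min(1,z),$$
where $o$ ranges over the histories of sightings before $T$. The limit exists along a subsequence, since these functions are concave and $1$-Lipschitz.

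Because $T$ is revealing, the least loss from date $t$ among rules $\sigma\ge T$ converges to the concave function $\ell_t$ defined by
$$\ell_T=\psi,\qquad \ell_t(z)=z+\delta\,\mathbf E_H\ell_{t+1}(zW)\quad(t<T).$$
By Lemma 3.3(a) and (1),
$$1\ge\ell_t(x_t)\ge x_t+\delta\mu\,\ell_{t+1}(x_{t+1})\qquad(t<T).\tag{7}$$
Since $x_t>1-\delta\mu$ for $t\ge t^*$, we get $\ell_t(x_t)<1$ for $t^*<t\le T$. This has two consequences.

First,
$$\psi(x_T)<\min(1,x_T).\tag{8}$$
Indeed, $\psi(x_T)<1$. If $\psi(x_T)=x_T$, iterating (7) from $t^*$ would give $\xi A_{j+1}\le1$. By (8), the probability of a sighting before $T$ cannot vanish in both states.

Second:

**(Z)** If $t^*<t<T$ and the probability of a sighting before $t$ vanishes, then $\nu_t=0$ for $N$ large.

Indeed, after no sightings, leaving costs $1-o(1)$ and staying costs at most $\ell_t(x_t)+o(1)$.

**Step 2: the start of the cascade.** Take as base date the first date $s$ with $\nu_s\not\to0$. By (8), $s<T$, and then $s\le t^*$ by (Z).

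Lemma 3.3(c) with $h=j+1$ rules out $t_1\le t^*-2$. Under $(J_j)$, the same lemma with $h=j$ rules out $t_1<t^*$. Hence
$$t^*-1\le t_1\le s\le t^*,\qquad\text{and}\quad t_1=s=t^*\ \text{ under }(J_j).$$

Since $d^{\,t-s}=O(m_t)$ for $t\ge s$, the date $v$ is regular. It is also contagious. This is Lemma 3.6(b) if $s=t_1$, and Step 4 treats the other case without using what follows.

Lemma 3.7(a) now gives $v\ge T-1$, and (8) gives $v<T$. So $v=T-1$, and by (Z), $\nu_t=0$ for $t^*<t<T$.

If $s=t^*-1$, then $\nu_sd^j/N\le rm_{T-2}\to0$, and we are done. From now on $s=t^*$, so that $m_t=\nu_sd^{\,t-s}$ for $s\le t<T$.

**Step 3: the size of the first wave.** We show that $\nu_s\to\infty$. Suppose it is bounded. Then, in each state, the probability $(1-\sum_{t<T}a_t^\theta)^N$ that nobody leaves before $T$ is bounded away from zero. On this event, $K_T/N-a_T^\theta\to0$ in probability. Since the variance of $K_T/N$ vanishes, we get $\mathbf P_\theta(\tau=T)=a_T^\theta+o(1)$.

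The equilibrium loss is therefore at least
$$x_0A_T+\delta^T\big(a_T^H+x_0(1-a_T^L)\big)-o(1).$$
Now $a_T^\theta$ is the probability of an event $E$ that depends only on the player's own first $T$ payoffs and randomization. So
$$a_T^H+x_0(1-a_T^L)=\mathbf E_H[\mathbf 1_E+Z_T\mathbf 1_{E^c}]\ge\mathbf E_H\min(1,Z_T).$$
But the player can obtain the limit loss $\ell_0(x_0)=x_0A_T+\delta^T\mathbf E_H\psi(Z_T)$. This is strictly smaller by (8), because $\psi$ is continuous and $x_T$ lies in the support of $Z_T$. This contradicts optimality.

Thus $\nu_s\to\infty$. If $rm_{T-1}\to\infty$, then $T-1$ is revealing by Lemma 3.7(b), so $\psi=0$. Lemma 3.1(b) then gives $\ell_{t_1}(x_{t_1})=x_{t_1}A_{T-t_1}<1$, contradicting (4). Therefore
$$\nu_s\,d^j/N=rm_{T-1}\asymp1 .$$
It follows that $d^j=o(N)$, and that $m_t\asymp N/d^{\,T-t}$ for $t^*\le t<T$. Under $(J_j)$, Lemmas 3.5(b) and 3.6(a) now give the description in Theorem 1.3(b) for $t<T$. For $t=T$, it follows from Section 3.2.1 and the vanishing variance.

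**Step 4: rare early exits.** It remains to prove that $v$ is contagious when $t_1=t^*-1$ and $s=t^*$. In this case $\nu_{t_1}\to0$ and $d=N^{\alpha+o(1)}$.

Put $k=\lfloor1/\alpha\rfloor\ge1$ and $u=t_1+k$. Then $d^k=o(N)$, and $d^{k+1}\ge N^{1+\varepsilon}$ for some $\varepsilon>0$ and $N$ large. In particular $v\le u+1$.

For the base date $t_1$, the scale is $m'_t=\nu_{t_1}d^{\,t-t_1}+m_t$. All dates from $t_1$ to $\min(v,u)$ are regular for that base date. By Lemma 3.6(b), $\liminf c_t^\theta>0$ for $t_1<t\le\min(v,u)$. So we may assume $v=u+1$, and only $c_{u+1}^\theta$ has to be bounded below.

Take $M=N-1$, and let $B$ be the event that somebody leaves at $t_1$. We claim that the probability of $B$ together with the history $e_u$ is $o(rm_u)$.

First, Markov's inequality and Lemma 3.5(a) give $\mathbf P_\theta(rS_u>1/2)=O(rm'_{u-1})$. This is $o(rm_u)$, because $m_u\ge\nu_sd^{\,k-1}$ and $m_u\ge d\,m_{u-1}$.

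Next, if $t_1<t\le u$ and $rS_t\le1/2$, then (5) gives $\Lambda_t\ge c\,dK_{t-1}$ for a constant $c>0$. A binomial variable with mean $\Lambda$ is below $\Lambda/2$ with probability at most $e^{-\Lambda/8}$. So on $B\cap\{rS_u\le1/2\}$, outside an event of probability at most $ke^{-cd/8}$,
$$rK_u\ge r(cd/2)^k\ge N^{\varepsilon/2}.$$
The probability of exactly one sighting at $u$ is then at most $rK_ue^{1-rK_u}$. Both errors decay faster than any power of $N$, while $rm_u\ge\nu_s/N$. This proves the claim.

Lemma 3.5(c), for the base date $s$, now gives $Q_\theta(e_u)=r(\kappa_u^\theta+o(m_u))$. Since $u$ is contagious, (6) holds for $t=u+1$. The argument following (6) yields $\liminf c_{u+1}^\theta>0$. ∎

Together with Section 3.2.2, this completes the proof of Theorem 1.3.

*Proof of Theorem 1.2.* If no $\eta$ existed, the variances at dates $t\le T$ would vanish along some subsequence of equilibria. Proposition 3.8 would give $d^j=o(N)$ along it, contradicting (i) or (ii).

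Next, $K_{t_1}$ has law $\operatorname{Bin}(N,a_{t_1}^\theta)$. Suppose that $\nu_{t_1}\to\infty$ along a subsequence, and take $s=t_1$. Then $d^{\,t-s}=o(m_t)$ for $t\ge s$, so $v$ is regular, hence contagious. By Lemma 3.7(b) this subsequence is deterministic, which we have just excluded. ∎

#### 3.2.4 Corollary 1.4

The inequality $\beta A_k<1$ is equivalent to $\delta^{k-1}>(1-\mu)/(1-\delta\mu)$. So $j^*=\max\{k:\beta A_k<1\}$.

Take $x_0=\xi\mu^{t^*}$, with $\xi\in(\beta,\beta+\varepsilon)$, $\varepsilon$ small and $t^*$ large. Then B and C hold, $j=j^*\ge1$, and $(J_j)$ holds by Lemma 3.1(c). Apply Theorem 1.3(b) if $d^j=o(N)$. Otherwise apply Theorem 1.2(i) along a subsequence.

Finally, the exponential payoffs of [Sal, Section 1.5] realize every $\mu\in(0,1)$. The quotient defining $j^*$ then takes every positive value. ∎

## References

[AB00] H. Andersson and T. Britton. *Stochastic Epidemic Models and Their Statistical Analysis*. Springer, 2000.

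[BM24] S. Board and M. Meyer-ter-Vehn. Experimentation in networks. *American Economic Review*, 114, 2024.

[CG94] C. Chamley and D. Gale. Information revelation and strategic delay in a model of investment. *Econometrica*, 62:1065–1085, 1994.

[CL94] A. Caplin and J. Leahy. Business as usual, market crashes, and wisdom after the fact. *American Economic Review*, 84:548–565, 1994.

[Gli52] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3:170–174, 1952.

[HPT24] W. Hann-Caruthers, M. Pan and O. Tamuz. Network and timing effects in social learning. arXiv:2412.07061, 2024.

[MV11] P. Murto and J. Välimäki. Learning and information aggregation in an exit game. *Review of Economic Studies*, 78:1426–1461, 2011.

[MV13] P. Murto and J. Välimäki. Delay and information aggregation in stopping games with private information. *Journal of Economic Theory*, 148:2404–2435, 2013.

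[RSV07] D. Rosenberg, E. Solan and N. Vieille. Social learning in one-arm bandit problems. *Econometrica*, 75:1591–1611, 2007.

[Sal] A. Salomon. Large bandit games. Preprint.

## Appendix

### Existence of equilibria

We use a fixed point in cutoffs, in the manner of [RSV07]. By [Gli52], a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

Since $x_0<x^\circ$, staying at date $0$ is optimal against any profile. Consider the strategies that stay at date $0$ and, at date $t\ge1$ after history $o$, leave if and only if $Z_t>b(t,o)$, where $b(t,o)\in[0,x_t]$. The families $b$ form a compact convex set in the product topology.

Suppose the others use $b$. Let $G_{t,o}(z,b)$ be the cost (2) of staying with score $z$, minus $Q_H(o)$. Scores at dates $t\ge1$ are atomless, so the law of the sightings up to any fixed date is continuous in $b$ for total variation. Discounting then makes $G_{t,o}$ jointly continuous. It is also nondecreasing in $z$, and nonpositive at $z=0$.

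Let $\Gamma_{t,o}(b)$ consist of the zeros of $G_{t,o}(\cdot,b)$ in $[0,x_t]$, together with $x_t$ if $G_{t,o}(x_t,b)\le0$. This is a nonempty closed interval, and $\Gamma_{t,o}$ has a closed graph. So the product of these correspondences has a fixed point.

The corresponding strategy stays only when $G_{t,o}\le0$ and leaves only when $G_{t,o}\ge0$. By discounted dynamic programming, it is a best reply to itself. ∎
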